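\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[authoryear,square]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Mean}{\operatorname{Mean}}
\newcommand{\Mlow}{\underline M}

\title{Optimal Variance Reduction with General Feedback\\ for Non-Convex Optimization}
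\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the time complexity of smooth non-convex stochastic optimization when gradient evaluations may be delayed, lost, quantized, privatized, or corrupted in a way that depends on the sampled data. Let $M(R)$ be the time that the feedback mechanism needs to estimate one mean whose noise is $R$ times the required accuracy. Under average smoothness, the minimax time is $\sup_{1\leq R\leq\sigma/\epsilon}\bigl(1+L\Delta_f/(R\epsilon^2)\bigr)M(R)$, up to logarithmic factors in time and accuracy. The formula holds for mechanisms that act on each task separately and either deliver messages unchanged or use finite alphabets. It requires only squared-logarithmic dimension and extends to finite sums. The lower bound converts any hard estimation problem into a hard optimization problem. The matching method waits and ignores late responses, so updating while feedback is outstanding gains at most logarithmic factors. As an application, we obtain tight rates under local privacy combined with delays and losses.
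\end{abstract}

\section{Introduction}

This paper determines how long variance reduction must take when gradient evaluations do not come back promptly and intact. \citet{jiang2026} analyze recursive estimators under several conditions on late and lost responses, and allow the timing to depend on the sample. \citet{dahan2026} analyze momentum methods under data-dependent delays. In this line of work, each condition on the feedback needs its own analysis. Two questions remain: what is the best rate for a given feedback mechanism, and can a method that waits for its responses attain it?

Lower bounds have also been proved one model at a time. \citet{arjevani2023} add noise to the chain function of \citet{carmon2020}. They note that their bounded-variance rate is the number of gradient steps times the cost of estimating one gradient. Their construction has been adapted to workers whose speeds do not depend on the sample \citep{tyurin2023,begunov2026}, although gaps remain there for variance reduction \citep{tyurin2024,tovmasyan2026}. \citet{peng2026} treat individually smooth finite sums by placing a particular sign-estimation problem at each link of a chain. For convex objectives, lower bounds under privacy and communication constraints appear in \citet{acharya2021,menart2025,kim2026}.

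We reduce both questions to a statistical problem that involves no optimization. Fix a feedback mechanism, and let $M(R)$ be the time it needs to estimate a single mean whose noise is $R$ times the required accuracy. Under average smoothness, the minimax time to reach $\E\norm{\nabla f(\hat x)}^2\leq\epsilon^2$ is
\begin{equation}
\sup_{1\leq R\leq\sigma/\epsilon}\left(1+\frac{L\Delta_f}{R\,\epsilon^2}\right)M(R),
\label{eq:intro}
\end{equation}
up to logarithmic factors in the time and in $\epsilon$ (Theorem~\ref{thm:main}). The parameters $\sigma$, $L$, and $\Delta_f$ bound the noise, the average smoothness, and the initial gap. If only the objective is smooth, the answer is $L\Delta_f\epsilon^{-2}M(\sigma/\epsilon)$. Perfect feedback has $M(R)\asymp R^2$, which gives the familiar orders $\epsilon^{-3}$ and $\epsilon^{-4}$. For other mechanisms the supremum can be attained at an intermediate $R$. The method that attains \eqref{eq:intro} keeps its query points fixed while it waits, which answers the second question.

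The main work is the lower bound in Section~\ref{sec:lower}. It assumes nothing about why estimation is hard, and this creates two difficulties. First, the hard problem may hide only one bit, which an optimizer could guess. We combine logarithmically many copies through a parallel repetition argument. Second, $M$ can grow with the dimension, so a chain that uses new coordinates for each link would lose a polynomial factor. We replace the chain by a binary tree whose stages reuse the same coordinates. In a run of $T$ rounds, the tree needs only $O(\log^2T)$ additional dimensions.

Section~\ref{sec:finite} extends the characterization to finite sums. Section~\ref{sec:examples} evaluates it for $\alpha$-locally private responses with an arbitrary delay distribution. For example, under bounded variance and average smoothness, the private complexity in dimension $d$ without delays is
\[
\widetilde\Theta\!\left(\frac d{\alpha^2}\left(\frac{\sigma^4}{\epsilon^4}+\frac{L\Delta_f\sigma^3}{\epsilon^5}\right)\right).
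\]
Privacy also lowers the tolerable frequency of lost responses from $\epsilon^2/\sigma^2$ to $\alpha\epsilon^2/\sigma^2$.

\section{Problem Setting}
\label{sec:setting}

We minimize $f(x)=\E_\xi[f(x;\xi)]$ over $\R^d$. Fix $q\in(1,\infty]$. For a random vector $Z$, write $\norm Z_q$ for the $L^q$ norm of its Euclidean length. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. They never depend on the feedback model. All spaces are standard Borel and all maps are measurable.

\begin{assumption}[Objective]
\label{ass:objective}
The function $f$ is $L$-smooth, and $f(x_0)-\inf f\leq\Delta_f$ at the given initial point $x_0$.
\end{assumption}

\begin{assumption}[Sampled gradients]
\label{ass:oracle}
For some $\sigma<\infty$ and $\bar L\in[L,\infty]$, and all $x\neq x'$, we have $\E\nabla f(x;\xi)=\nabla f(x)$ and
\[
\norm{\nabla f(x;\xi)-\nabla f(x)}_q\leq\sigma,\qquad
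\norm{\nabla f(x;\xi)-\nabla f(x';\xi)}_q\leq\bar L\norm{x-x'}.
\]
\end{assumption}

The setting of \citet{jiang2026} is $q=2$ and $\bar L=L$. Taking $\bar L=\infty$ removes average smoothness. Taking $q=\infty$ with finite $\bar L$ gives bounded noise and individually smooth samples. A method must return a point $\hat x$ with
\begin{equation}
\E\norm{\nabla f(\hat x)}^2\leq\epsilon^2
\label{eq:target}
\end{equation}
for every such instance and every scheduler, as defined next.

\subsection{Feedback models}

A \emph{feedback model} consists of a set of \emph{modes} and a Markov kernel $\mathcal K$, both known to the server. In round $t$, the server either stays idle or issues one task. A task consists of a mode $a$, two points $x,x'$, and an affine map $\mathsf A$ into a Euclidean space. It is processed as follows.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item A fresh sample $\xi$ and an independent uniform variable $\psi\in[0,1]$ are drawn. The \emph{message} is $U=\mathsf A(\nabla f(x;\xi),\nabla f(x';\xi))$.
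\item A \emph{scheduler} chooses $\omega\in[0,1]$ and an action $\zeta$ from a set specified by the model. It knows the instance, the task, $(\xi,\psi)$, and everything about earlier tasks. It may randomize and keep a private state. The only restriction is that, for every past and every task, $\omega$ is uniformly distributed after averaging over $(\xi,\psi)$.
\item A \emph{response} $(o_1,o_2,\ldots)$ is drawn from $\mathcal K(\cdot\mid a,U,\psi,\omega,\zeta)$. The server sees $o_s$ at the end of round $t+s-1$.
\end{enumerate}
A mode may name a worker. A new task on that worker erases the unseen part of its previous response. The cost of a method is its number of rounds, so waiting is charged. Rounds may be short compared with a computation, and many tasks can be in progress at once.

The variable $\omega$ has a known law, but its dependence on the sample is adversarial. Delivering $U$ after $Q(\omega)$ rounds gives sample-dependent delays with a prescribed distribution, where $Q(\omega)=\infty$ is a permanent loss. Delivering it after $\zeta\in\{0,\ldots,\tau\}$ rounds gives arbitrary bounded delays. Letting the delay depend on the mode gives workers with different speeds. Quantization, local privacy, and noisy links are other choices of $\mathcal K$. Replacing the transmitted symbol by $\zeta$ whenever $\omega<\rho$ gives undetected corruption at rate $\rho$.

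\subsection{The cost of estimating a mean}

The estimation problem uses the same protocol. The sample is now a vector $z\in\R^d$, a task is a pair $(a,\mathsf A)$, and the message is $\mathsf A(z)$. The law of $z$ is an \emph{$R$-source} if its mean $\mu$ satisfies $\norm\mu\leq1$ and $\norm{z-\mu}_q\leq R$. Let $M_d(R)$ be the least number of rounds in which some strategy achieves
\[
\Prob\bigl(\norm{\hat\mu-\mu}\leq1/6\bigr)\geq2/3
\]
for all $R$-sources and all schedulers. For $\epsilon\leq\sigma$, define
\begin{equation}
\Phi(\epsilon)=\sup_{1\leq R\leq\sigma/\epsilon}
\left(1+\frac{\Delta_f}{\epsilon^2}\min\left\{L,\frac{\bar L}R\right\}\right)M_d(R).
\label{eq:Phi}
\end{equation}

A \emph{prior} is a finitely supported distribution on pairs of a source and a scheduler. It is \emph{$t$-hard} if every $t$-round strategy has $\Prob(\norm{\hat\mu-\mu}\leq1/8)\leq3/4$ under it. Let $\Mlow_d(R)$ be the least $t$ for which no prior on $R$-sources in $\R^d$ is $t$-hard. Both $M_d$ and $\Mlow_d$ are nondecreasing in $R$ and take values in $\{1,2,\ldots,\infty\}$.

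We often take $z$ to be a function of a richer sample. A scheduler that sees the richer sample is no stronger, because it can be imitated by drawing that sample from its conditional law given $z$.

\begin{lemma}
\label{lem:mean}
Let $Z\in\R^d$ be a fixed affine function of the gradients at two fixed points, or of the sample in an estimation problem. Suppose that $\norm{\E Z}\leq2^J\beta$ for an integer $J\geq1$, and that $\norm{Z-\E Z}_q\leq R\beta$. For $0<\delta<1$, there is a procedure $\Mean(Z,\beta,R)$ that uses
\[
J\lceil18\log(J/\delta)\rceil\,M_d(R)
\]
rounds and is within $\beta$ of $\E Z$ with probability at least $1-\delta$, conditionally on the history before the call.
\end{lemma}

\begin{proof}
We use the median device of \citet{nemirovski1983}. Suppose that $\norm{v-\E Z}\leq b$ for a known vector $v$ and some $b\geq\beta$. Then $(Z-v)/b$ is an $R$-source. Run the optimal estimator on it $n=\lceil18\log(J/\delta)\rceil$ times in succession. Each run ignores the responses to earlier runs.

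Given the past, each run succeeds with probability at least $2/3$. By the Azuma--Hoeffding inequality, more than half succeed, except with probability $e^{-n/18}\leq\delta/J$. In that case, some output has more than half of the outputs within distance $1/3$. Any such output is within $1/3$ of a successful one, and hence within $1/2$ of the mean. Rescaling it gives a vector within $b/2$ of $\E Z$. Start from $v=0$ and $b=2^J\beta$, and repeat $J$ times.
\end{proof}

\section{Variance Reduction from Mean Estimation}
\label{sec:upper}

Mean estimators are commonly used as gradient oracles; see, for example, \citet{feldman2017}. Under general feedback their errors may be biased, so errors in successive corrections can add linearly. We therefore build each gradient estimate from only logarithmically many corrections. This dyadic arrangement follows nested variance reduction \citep{zhou2018} and the tree-based method of \citet{arora2023}. The normalized step is that of SPIDER \citep{fang2018}.

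\subsection{The proposed method}

For an integer $s\geq1$, let $2^{\ell(s)}$ be the largest power of two dividing $s$. Set
\[
S=\left\lfloor\frac{16L\Delta_f}{\epsilon^2}\right\rfloor+1,\qquad
\Lambda=\lceil\log_2(S+1)\rceil,\qquad
R_*=\frac{16\sigma}\epsilon,\qquad
R_\ell=\frac{16\Lambda2^\ell\bar L}L.
\]
All calls in Algorithm~\ref{alg:main} use $J=\lceil\log_2(16\Lambda S)\rceil$ and $\delta=1/(2S^3)$.

\begin{algorithm}[ht]
\caption{Dyadic variance reduction with a mean estimator}
\label{alg:main}
\begin{algorithmic}[1]
\For{$s=0,\ldots,S-1$}
  \If{$s=0$ or $R_{\ell(s)}>R_*$}
    \State $v_s=\Mean\bigl(\nabla f(x_s;\xi),\ \epsilon/16,\ R_*\bigr)$.
  \Else
    \State $s'=s-2^{\ell(s)}$.
    \State $v_s=v_{s'}+\Mean\bigl(\nabla f(x_s;\xi)-\nabla f(x_{s'};\xi),\ \epsilon/(16\Lambda),\ R_{\ell(s)}\bigr)$.
  \EndIf
  \State If $\norm{v_s}\leq\epsilon/2$, return $x_s$.
  \State $x_{s+1}=x_s-\epsilon v_s/(2L\norm{v_s})$.
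\EndFor
\State Return $x_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantee}

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:objective} and~\ref{ass:oracle}, let $0<\epsilon\leq\min\{\sigma,\sqrt{L\Delta_f}\}$. In every feedback model with $\Phi(\epsilon/16)<\infty$, Algorithm~\ref{alg:main} satisfies \eqref{eq:target} within $C\Lambda^4\Phi(\epsilon/16)$ rounds.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Smoothness gives $\norm{\nabla f(x_0)}\leq\sqrt{2L\Delta_f}\leq S\epsilon/2$, and each step changes the gradient by at most $\epsilon/2$. On every execution, all gradients and gradient differences at the iterates therefore have norm at most $S\epsilon$. For a correction at level $\ell$, the centered $L^q$ norm is at most
\[
2\bar L\norm{x_s-x_{s'}}\leq\frac{2^\ell\epsilon\bar L}L=R_\ell\cdot\frac\epsilon{16\Lambda}.
\]
Thus Lemma~\ref{lem:mean} applies to every call, and all calls succeed except with probability $1/(2S^2)$.

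Assume that they succeed. Passing from $s$ to $s'$ deletes one nonzero binary digit. Hence $v_s$ is one refresh plus at most $\Lambda$ corrections, and $\norm{v_s-\nabla f(x_s)}\leq\epsilon/8$. If the method does not stop at step $s$, then
\[
f(x_{s+1})-f(x_s)\leq-\frac\epsilon{2L}\left(\frac\epsilon2-\frac\epsilon8\right)+\frac{\epsilon^2}{8L}=-\frac{\epsilon^2}{16L}.
\]
This cannot happen $S$ times. The method therefore stops at a point with gradient norm at most $5\epsilon/8$. Including the failure event,
\[
\E\norm{\nabla f(\hat x)}^2\leq\frac{25}{64}\epsilon^2+\frac{S^2\epsilon^2}{2S^2}\leq\epsilon^2.
\]

The first call costs at most $C\Lambda^2M_d(R_*)$ rounds. A call at level $\ell$ costs at most $C\Lambda^2M_d(R)$, where $R=\min\{R_\ell,R_*\}$. The number of calls at this level is at most
\[
\frac S{2^\ell}\leq\frac{17L\Delta_f}{\epsilon^2}\min\left\{1,\frac{16\Lambda\bar L}{LR}\right\}
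\leq C\Lambda\frac{\Delta_f}{\epsilon^2}\min\left\{L,\frac{\bar L}R\right\}.
\]
Summing over the $\Lambda$ levels proves the theorem. \qed

\section{Lower Bounds from Mean Estimation}
\label{sec:lower}

We now prove the converse. For a horizon $T\geq1$, put
\begin{equation}
k=\lceil60\log(T+2)\rceil,\qquad d_0=\lfloor d/(2k)\rfloor.
\label{eq:k}
\end{equation}

\subsection{The lower bound}

\begin{theorem}
\label{thm:lower}
Fix any feedback model, and let $d\geq2k^2$ and $\epsilon\leq c\sqrt{L\Delta_f}$. Suppose that a randomized $T$-round method satisfies \eqref{eq:target} under Assumptions~\ref{ass:objective} and~\ref{ass:oracle}. Then, for every $1\leq R\leq c\sigma/(\sqrt k\,\epsilon)$,
\begin{equation}
T\geq c\left(1+\frac{\Delta_f}{\epsilon^2}\min\left\{L,\frac{\bar L}{\sqrt k\,R}\right\}\right)\Mlow_{d_0}(R).
\label{eq:lower}
\end{equation}
This remains true if each message may be an affine function of the values and of finitely many derivatives, of any order, of $f(\cdot;\xi)$ at up to $T+1$ points.
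\end{theorem}

\subsection{Independent copies of a hard prior}

A hard prior may still allow success with probability $3/4$. The next lemma makes the success probability exponentially small. Its proof adapts the relative-entropy approach to parallel repetition of \citet{chung2015}.

\begin{lemma}
\label{lem:product}
Draw $k$ independent estimation problems from a $t$-hard prior, with means $\mu_1,\ldots,\mu_k$. A server interacts with all of them for $t$ rounds, sending at most one task to each copy per round. Its outputs satisfy
\[
\Prob\left(\frac1k\sum_{i=1}^k\norm{\hat\mu_i-\mu_i}^2\leq\frac1{32^2}\right)\leq e^{-k/15}.
\]
\end{lemma}

\begin{proof}
Let $X_s$ list the tasks of round $s$, and let $O_{s,i}$ be what the server sees from copy $i$ at the end of that round. Append a last step with $X_{t+1}=(\hat\mu_i)_i$ and $O_{t+1,i}=\mu_i$. Let $\Prob$ be the law of the record $(X_1,O_1,\ldots,X_{t+1},O_{t+1})$, and let $\mathcal H_s$ be its part up to and including $X_s$.

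Given $\mathcal H_s$, the hidden states of the copies are independent. This follows by induction, since the server's moves depend on those states only through the record and the copies evolve separately. Consequently, $O_s$ has a conditional law $\bigotimes_i\mathsf P_{s,i}$. Here $\mathsf P_{s,i}$ is determined by the tasks and observations of copy $i$, through a rule that does not depend on the server's strategy.

Let $\mathcal E$ be the event in the lemma. We may assume $\Prob(\mathcal E)>0$, and put $\Prob'=\Prob(\cdot\mid\mathcal E)$. For each $i$, define a strategy for a single copy that maintains a full record. It draws $X_s$ from its conditional law under $\Prob'$, sends the $i$th task to the real copy, and receives $O_{s,i}$. It then draws the other entries of $O_s$ from their conditional law under $\Prob'$. Finally, it outputs $\hat\mu_i$. Complete the last step in the same way, and let $\Prob_i$ be the law of this record.

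The conditional laws defining $\Prob'$ and $\Prob_i$ differ only at the entries $O_{s,i}$. The chain rule and superadditivity of relative entropy against a product measure give
\begin{align*}
\sum_i\KL(\Prob'\|\Prob_i)
&=\sum_s\sum_i\E'\KL\bigl(\Prob'(O_{s,i}\in\cdot\mid\mathcal H_s)\,\|\,\mathsf P_{s,i}\bigr)\\
&\leq\sum_s\E'\KL\Bigl(\Prob'(O_s\in\cdot\mid\mathcal H_s)\,\Big\|\,\bigotimes_i\mathsf P_{s,i}\Bigr)
\leq\KL(\Prob'\|\Prob)=\log\frac1{\Prob(\mathcal E)}.
\end{align*}
Let $\mathcal E_i=\{\norm{\hat\mu_i-\mu_i}\leq1/8\}$. On $\mathcal E$, at least $15k/16$ of these events occur. Hardness gives $\Prob_i(\mathcal E_i)\leq3/4$. By Pinsker's inequality and convexity,
\[
\log\frac1{\Prob(\mathcal E)}\geq2\sum_i\bigl(\Prob'(\mathcal E_i)-\Prob_i(\mathcal E_i)\bigr)^2\geq2k\left(\frac3{16}\right)^2\geq\frac k{15}.\qedhere
\]
\end{proof}

\subsection{The hard function}

Hiding later stages behind flat gates, and truncating large queries, are ideas from \citet{carmon2020} and \citet{peng2026}. The new element below is the tree, which lets all stages share one estimation block. Other low-dimensional constructions, for exact gradients, appear in \citet{bubeck2020} and \citet{fixeddim2026}.

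Fix a $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $-2\leq\chi'<0$ on $(0,1)$. For $0<a<b$, define in any dimension
\[
\phi_{a,b}(w)=\chi\!\left(\frac{\norm w-a}{b-a}\right),\qquad \pi(w)=\phi_{6,12}(w)\,w.
\]
The first two derivatives of these maps have bounds independent of the dimension. In particular, $\norm{\nabla\phi_{a,b}}\leq2/(b-a)$, $\norm\pi\leq12$, and the Jacobian satisfies $\norm{\pi'}\leq5$. Hence, for $\norm u\leq1$,
\begin{equation}
w-\pi'(w)^\top u=w-u\ \text{ if }\norm w\leq6,\qquad
\norm{w-\pi'(w)^\top u}\geq1\ \text{ otherwise}.
\label{eq:pi}
\end{equation}

Take a complete binary tree of height $H$. Number its $N=2^H$ leaves from left to right, and write $\nu0,\nu1$ for the left and right children of a node $\nu$. Each leaf $j$ has a vector $\mu_j\in\R^{kd_0}$ with $\norm{\mu_j}\leq1$. Each node $\nu$ has a unit vector $u_\nu\in\R^k$, called its \emph{key}.

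The variable $x$ consists of a block $y\in\R^{kd_0}$ and two \emph{registers} $x^{\ell,0},x^{\ell,1}\in\R^k$ for each height $\ell=0,\ldots,H$. Leaves have height zero. All left children of height $\ell$ use $x^{\ell,0}$, and the other nodes of that height use $x^{\ell,1}$. Put $r_\ell=2^{\ell/2}$ and $\kappa=2^{-18}$. For a node $\nu$ of height $\ell$, let $w_\nu$ be its register divided by $r_\ell$, and define
\begin{align*}
\theta_\nu&=\phi_{1/8,1/4}(w_\nu-u_\nu),&
h_\nu&=\phi_{1/16,1/2}(w_\nu-u_\nu),\\
g_\nu&=\begin{cases}\phi_{1/64,1/32}(y-\mu_\nu)&\text{if $\nu$ is a leaf},\\ \theta_{\nu1}&\text{otherwise},\end{cases}&
P_\nu&=\kappa r_\ell\,g_\nu\inner{u_\nu}{\pi(w_\nu)}.
\end{align*}
Choose an absolute constant $\Gamma$ such that the radial derivative of $\Gamma\phi_{1/16,1/2}$ is at most $-2$ at all radii in $[1/8,1/4]$. Let $D_0=13$ and $D_\ell=2D_{\ell-1}+(2\Gamma+1)r_\ell$. Given $z=(z_1,\ldots,z_N)$ with $z_j\in\R^{kd_0}$, define for leaves $j$ and for nodes $\nu$ of height $\ell\geq1$
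\begin{align}
B_j&=\inner{z_j}{\pi(y)}+P_j,\nonumber\\
B_\nu&=(1-\theta_{\nu0})(B_{\nu0}-D_{\ell-1})+\theta_{\nu0}(B_{\nu1}+D_{\ell-1})
+\Gamma r_{\ell-1}(h_{\nu0}+h_{\nu1})+P_\nu.
\label{eq:recursion}
\end{align}
Finally, set
\[
F(x;z)=F_0(x)-B_{\rm root},\qquad
F_0(x)=\frac12\norm y^2+\sum_{\ell=0}^H\frac\kappa{2r_\ell}\left(\|x^{\ell,0}\|^2+\|x^{\ell,1}\|^2\right).
\]
This function is $C^\infty$ in $x$ and affine in $z$. Write $F(x)=F(x;\mu_1,\ldots,\mu_N)$.

A key certifies that all estimation problems below its node are solved. Once $g_\nu$ is positive, $P_\nu$ draws the register toward the key, and $h_\nu$ holds it there. The switch $\theta_{\nu0}$ replaces the left subtree by the right one, which then reuses $y$ and the lower registers.

\begin{lemma}
\label{lem:regular}
We have $F(0)-\inf F\leq CN$ and $\norm{\nabla^2F}\leq C$. Moreover, there are $c_j(x)\geq0$ with $\sum_jc_j(x)\leq C$ such that
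\begin{equation}
\norm{\nabla^aF(x;z)-\nabla^aF(x)}\leq\sum_{j=1}^Nc_j(x)\norm{z_j-\mu_j},\qquad a=1,2.
\label{eq:noise}
\end{equation}
\end{lemma}

\begin{proof}
First take $z_j=\mu_j$. Induction on \eqref{eq:recursion} gives
\begin{equation}
|B_\nu|\leq D_\ell\quad\text{for every node $\nu$ of height $\ell$}.
\label{eq:range}
\end{equation}
Also, $2^{-\ell}D_\ell=13+(2\Gamma+1)\sum_{i=1}^\ell2^{-i/2}\leq C$. Since $F_0\geq0=F_0(0)$, the gap is at most $2D_H\leq CN$.

Let $W_{\rm root}=1$, $W_{\nu0}=W_\nu(1-\theta_{\nu0})$, and $W_{\nu1}=W_\nu\theta_{\nu0}$. Unrolling \eqref{eq:recursion} gives $B_{\rm root}=\sum_\nu W_\nu E_\nu$, where $E_j=B_j$ at a leaf and otherwise
\[
E_\nu=D_{\ell-1}(2\theta_{\nu0}-1)+\Gamma r_{\ell-1}(h_{\nu0}+h_{\nu1})+P_\nu.
\]
Let $\partial$ denote differentiation along a unit vector $e$. Let $e_\ell$ be the norm of its part in the registers of height $\ell$, and let $e_{-1}$ be the norm of its part in $y$. Put $s_\ell=\sum_{i=\ell}^He_i/r_i$ for $\ell\geq-1$.

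For an absolute constant $C_1$, every switch of height $\ell$ satisfies $2|\partial^b\theta|\leq(C_1e_\ell/r_\ell)^b$ for $b=1,2$. If $\nu$ has height $\ell+1$, the product rule gives, for $a\leq2$,
\[
|\partial^aW_{\nu0}|+|\partial^aW_{\nu1}|\leq\sum_{b=0}^a\binom ab|\partial^{a-b}W_\nu|\left(\frac{C_1e_\ell}{r_\ell}\right)^b.
\]
Induction from the root and the binomial theorem yield
\begin{equation}
\sum_{\nu\text{ of height }\ell}|\partial^aW_\nu|\leq(C_1s_\ell)^a,\qquad a=0,1,2.
\label{eq:weights}
\end{equation}
At height $\ell$, the function $E_\nu$ involves only the blocks with indices $\ell-1$ and $\ell$, and its coefficients are at most $C2^\ell$. Thus $|\partial^aE_\nu|\leq C2^\ell s_{\ell-1}^a$. Together with \eqref{eq:weights}, this gives
\[
|\partial^2B_{\rm root}|\leq C\sum_{\ell=0}^H2^\ell s_{\ell-1}^2
=2C\sum_{\ell=-1}^{H-1}\left(\sum_{i\geq\ell}2^{-(i-\ell)/2}e_i\right)^2
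\leq\frac{2C}{(1-2^{-1/2})^2}.
\]
The last step is Young's convolution inequality with $\sum_ie_i^2=1$. Since $\norm{\nabla^2F_0}\leq1$, the Hessian bound follows.

For general $z$, we have $F(x;z)-F(x)=-\sum_jW_j\inner{z_j-\mu_j}{\pi(y)}$. The induction for \eqref{eq:weights}, applied to operator norms, gives $\sum_j\norm{\nabla^aW_j}\leq(C_1\sum_{i\geq0}r_i^{-1})^a\leq C$. Hence \eqref{eq:noise} holds with $c_j=C(W_j+\norm{\nabla W_j}+\norm{\nabla^2W_j})$.
\end{proof}

\begin{lemma}
\label{lem:stationary}
If $\norm{\nabla F(x)}<\kappa/8$, then $\norm{y-\mu_N}<1/64$.
\end{lemma}

\begin{proof}
We first descend from the root. At the current node $\nu$, of height $\ell$, we maintain the following property: near $x$, the function $F$ equals $F_0-B_\nu$ plus terms involving only registers of height at least $\ell$.

Let $\ell\geq1$, and suppose that a child $\nu'$ has $1/8\leq\norm{w_{\nu'}-u_{\nu'}}\leq1/4$. Differentiate $F$ in the register of $\nu'$, along the unit vector in the direction $w_{\nu'}-u_{\nu'}$. The term $h_{\nu'}$ contributes at least $2$. The explicit factors $\theta_{\nu0}$ in \eqref{eq:recursion} contribute
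\[
(-\partial\theta_{\nu0})(B_{\nu1}-B_{\nu0}+2D_{\ell-1})\geq0,
\]
by \eqref{eq:range}. The only other contributions come from $F_0$, $P_{\nu'}$, and $P_\nu$. Their absolute values sum to at most $(2+5+192\sqrt2)\kappa<1$. The derivative therefore exceeds $1$, a contradiction.

Both $\theta_{\nu0}$ and $\theta_{\nu1}$ are thus constant near $x$, with values in $\{0,1\}$. Move to $\nu0$ if $\theta_{\nu0}=0$, and to $\nu1$ otherwise. By \eqref{eq:recursion}, the property is preserved. We obtain a path from the root to a leaf $j$.

We now ascend this path. At the leaf,
\[
\nabla_yF=y-\pi'(y)^\top\mu_j-\kappa\inner{u_j}{\pi(w_j)}\nabla_yg_j.
\]
The last term has norm at most $12\cdot128\kappa\leq1/128$. By \eqref{eq:pi}, $\norm{y-\mu_j}<1/64$, and so $g_j=1$.

Suppose that a node $\nu$ on the path has $g_\nu=1$. The gradient in its register is
\[
\kappa\bigl(w_\nu-\pi'(w_\nu)^\top u_\nu\bigr)-\Gamma\nabla\phi_{1/16,1/2}(w_\nu-u_\nu),
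\]
without the second term at the root. That term, including its sign, is a nonnegative multiple of $w_\nu-u_\nu$, and it vanishes when $\norm{w_\nu}>6$. By \eqref{eq:pi}, the gradient has norm at least $\kappa\min\{1,\norm{w_\nu-u_\nu}\}$. Hence $\norm{w_\nu-u_\nu}<1/8$ and $\theta_\nu=1$.

The path enters a left child only when its switch is zero. Thus $\nu$ is the root or a right child, and in the latter case its parent also has $g=1$. By induction, the path always turns right. Therefore $j=N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $m=\min\{\Mlow_{d_0}(R),T+1\}$, and fix an $(m-1)$-hard prior on $R$-sources in $\R^{d_0}$. Let $N=2^H$ be the least power of two with $Nm\geq T+1$. Then $N\leq2(T+1)$ and $2(H+1)\leq k$. The hard function uses at most $kd_0+k^2\leq d$ coordinates and ignores the others. Divide time into $N$ windows of $m$ rounds. We let the method idle after round $T$ and treat its output as a query point in round $Nm$.

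\paragraph{The instance.}
Draw the keys independently and uniformly from $\{\pm k^{-1/2}\}^k$. For each $j\leq N$ and $i\leq k$, independently draw a source and a scheduler from the prior. Call this pair copy $(j,i)$, and denote its mean by $\mu_{j,i}$.

A sample $\xi$ consists of independent pairs $(I_j,Z_j)$, $j\leq N$. The index $I_j$ is uniform on $\{1,\ldots,k\}$, and $Z_j$ is drawn from source $(j,I_j)$. Split $\R^{kd_0}$ into $k$ blocks. Let $z_j$ equal $\sqrt kZ_j$ in block $I_j$ and zero elsewhere. Then
\[
\mu_j:=\E z_j=k^{-1/2}(\mu_{j,1},\ldots,\mu_{j,k}),\qquad
\norm{\mu_j}\leq1,\qquad\norm{z_j-\mu_j}_q\leq3\sqrt kR.
\]
Translate $x_0$ to zero and rescale as in \citet{arjevani2023}:
\[
f(x;\xi)=\epsilon'\lambda F(x/\lambda;z),\qquad
\epsilon'=\frac{16\epsilon}\kappa,\qquad
\lambda=\frac{C_2\epsilon'}{L_R},\qquad
L_R=\min\left\{L,\frac{\bar L}{\sqrt kR}\right\}.
\]
Apply Lemma~\ref{lem:regular} and Minkowski's inequality, integrating the Hessian along segments. The smoothness of $f$ is at most $C\epsilon'/\lambda$, and its $L^q$ average smoothness is at most $C\sqrt kR\epsilon'/\lambda$. These are at most $L$ and $\bar L$ for a large absolute constant $C_2$. The noise is at most $C\sqrt kR\epsilon'\leq\sigma$, and the gap is at most $CN\epsilon'\lambda$. Thus both assumptions hold whenever
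\begin{equation}
N\leq c\,L_R\Delta_f/\epsilon^2.
\label{eq:admissible}
\end{equation}
From now on, query points are expressed in the coordinates of $F$.

\paragraph{Safe points.}
In window $j$, call a node \emph{finished} if all leaves of its subtree have index less than $j$. Define $F^{(j)}(x;z)$ by replacing $\theta_\nu,h_\nu,g_\nu$ by zero at every unfinished node. For a leaf $i>j$, the path to $i$ turns right at its last common ancestor with $j$. The left child of that ancestor is unfinished, so $W_i$ becomes zero. Hence $F^{(j)}$ depends only on the finished keys, on $\mu_1,\ldots,\mu_{j-1}$, and on $z_1,\ldots,z_j$. It is affine in $z_j$.

A point is \emph{$j$-safe} if $\norm{y-\mu_j}>1/32$ and $\norm{w_\nu-u_\nu}>1/2$ for every unfinished $\nu$. Near such a point, $F(\cdot;z)=F^{(j)}(\cdot;z)$ for all $z$. Indeed, every replaced function vanishes there, except possibly $g_i$ for leaves $i>j$, and these have weight zero.

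\paragraph{The scheduler.}
Consider a task of mode $a$ in window $j$. Given $I_j$ and $z_1,\ldots,z_{j-1}$, the message computed with $F^{(j)}$ in place of $F$ is an affine function $\mathsf A'(Z_j)$. This also holds for the more general messages in the theorem. Our scheduler passes the task $(a,\mathsf A')$ and the pair $(Z_j,\psi)$ to scheduler $(j,I_j)$, whose clock starts with window $j$. It adopts the resulting $(\omega,\zeta)$ and passes on the response. The variable $\omega$ is uniform even conditionally on $I_j,z_1,\ldots,z_{j-1}$, so this scheduler is admissible.

\paragraph{The ideal run.}
In the ideal run, all messages of window $j$ are computed from $F^{(j)}$. Couple it to the real run with the same randomness. The runs agree as long as every point queried in a window $j$ is $j$-safe. Fix one query point in window $j$ of the ideal run.

This point is independent of the unfinished keys. If $\norm{w-u_\nu}\leq1/2$, then $\inner{w/\norm w}{u_\nu}\geq\sqrt3/2$. For fixed $w$, Hoeffding's inequality bounds the probability of this event by $e^{-3k/8}$. There are fewer than $2N$ keys.

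Next, a server with access to the copies $(j,1),\ldots,(j,k)$ can simulate the ideal run up to this query. It generates the finished keys, the earlier sources, and the earlier windows itself, including their late responses. For each task in window $j$, it draws $I_j,z_1,\ldots,z_{j-1}$ and sends $(a,\mathsf A')$ to copy $(j,I_j)$. A response erased in one copy is also erased in the ideal run. The simulator withholds any further responses that the ideal run erases. It reaches the query after at most $m-1$ rounds and outputs the blocks $\sqrt k\,y_i$. Since
\[
\norm{y-\mu_j}^2=\frac1k\sum_{i=1}^k\bigl\|\sqrt k\,y_i-\mu_{j,i}\bigr\|^2,
\]
Lemma~\ref{lem:product} gives $\Prob(\norm{y-\mu_j}\leq1/32)\leq e^{-k/15}$.

There are at most $(T+1)^2$ query points. By \eqref{eq:k}, some point is unsafe with probability at most
\[
(T+1)^2\bigl(e^{-k/15}+2Ne^{-3k/8}\bigr)\leq\frac{2(T+1)^2}{(T+2)^4}\leq\frac18.
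\]
Otherwise the runs agree and the output is $N$-safe. Lemma~\ref{lem:stationary} then gives $\norm{\nabla f(\hat x)}\geq\epsilon'\kappa/8=2\epsilon$. Thus $\E\norm{\nabla f(\hat x)}^2\geq7\epsilon^2/2$ on average over the instances, and hence for one of them. We conclude that \eqref{eq:admissible} fails.

\paragraph{Conclusion.}
If $N=1$, the same argument applies to $F=F^{(1)}=\frac12\norm y^2-\inner{z_1}y$ with $\lambda=\epsilon'/L$. Every sample function is now $L$-smooth, the noise is at most $3\sqrt kR\epsilon'\leq\sigma$, and the gap is at most $\epsilon'^2/(2L)\leq\Delta_f$. This contradicts \eqref{eq:target}.

Hence $N\geq2$, which forces $m=\Mlow_{d_0}(R)$. By minimality of $N$, we have $T\geq Nm/2$. Combining this with $N\geq\max\{2,cL_R\Delta_f/\epsilon^2\}$ proves \eqref{eq:lower}. \qed

\begin{remark}[Bounds on outstanding responses]
\label{rem:outstanding}
\citet{jiang2026} let delays be arbitrary subject to a bound $p$ on the number, or the total weight, of missing responses. Such a bound couples different tasks and falls outside Section~\ref{sec:setting}. Theorem~\ref{thm:upper} still holds, because any subset of the tasks inherits the bound. Theorem~\ref{thm:lower} holds with $\Mlow$ computed for the bound $p/k$. In its proof, release all outstanding responses at the end of each window. The $k$ copies then respect the bound $p$ together.
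\end{remark}

\section{The Minimax Complexity}
\label{sec:minimax}

Theorems~\ref{thm:upper} and~\ref{thm:lower} hold in every feedback model. To match them, we compare $M_d$ with $\Mlow_{d_0}$. Call a model \emph{regular} if it is of one of the following kinds.
\begin{itemize}[itemsep=2pt]
\item In a \emph{timing model}, there are finitely many modes. The response is the unchanged message, delivered after a possibly infinite delay. The law of the delay is any function of $(a,\psi,\omega,\zeta)$.
\item In a \emph{digital model}, a mode consists of a label from a finite set and an encoder of messages into a fixed finite alphabet. The encoders include all maps that are constant on each cell of some finite rational grid and constant outside it. The label determines the worker, if any. The kernel sees the mode and the message only through the label and the encoded symbol, and each $o_s$ lies in a finite set.
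\end{itemize}

\subsection{The characterization}

\begin{theorem}
\label{thm:main}
Fix a regular feedback model and a horizon $T$. Let $k$ be as in \eqref{eq:k}, and suppose that $d\geq2k^2$ and $\epsilon\leq c\min\{\sigma/k,\sqrt{L\Delta_f}\}$. Under Assumptions~\ref{ass:objective} and~\ref{ass:oracle}:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $T\geq C\log^4(L\Delta_f/\epsilon^2)\,\Phi(\epsilon/C)$, Algorithm~\ref{alg:main} satisfies \eqref{eq:target} within $T$ rounds.
\item If $T<ck^{-2}\,\Phi(Ck\epsilon)$, no randomized $T$-round method satisfies \eqref{eq:target}.
\end{enumerate}
\end{theorem}

\begin{remark}[Waiting is nearly optimal]
Algorithm~\ref{alg:main} moves only after a call has ended, and it never uses a response from an earlier call. Part (ii) covers all methods, including those that update while responses are outstanding. Such methods therefore gain at most logarithmic factors in time and accuracy. By the last sentence of Theorem~\ref{thm:lower}, the same is true of sampled function values, sampled Hessians, and more than two points per sample.
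\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}
\label{lem:minimax}
In a regular model, $M_d(R)\leq\Mlow_d(3R)$ for all $d$ and all $R\geq1$.
\end{lemma}

\begin{proof}
Partition a large cube into small rational cells. Let $\varrho_0$ map each cell to the point of its closure nearest the origin, and map the exterior to zero. Then $\norm{\varrho_0(z)}\leq\norm z$. Since $q>1$, the $R$-sources are uniformly integrable. We can thus choose the grid so that $\E\norm{\varrho_0(z)-z}\leq1/96$ for all of them. Put $\varrho=(96/97)\varrho_0$. For every $R$-source, $\varrho(z)$ is a $3R$-source supported on a fixed finite set $G$, and $\norm{\E\varrho(z)-\E z}\leq1/48$.

Assume that $t=\Mlow_d(3R)$ is finite, and consider a reduced $t$-round game for $3R$-sources on $G$. In a digital model, a reduced task is a label together with a map from $G$ to the alphabet. In a timing model, it is a mode, and the message is the sample itself. Reduced schedulers see only reduced tasks. They define schedulers of the original game, against which every strategy can be simulated with reduced tasks. Restrict the output to a finite $1/48$-net of the unit ball. There are now finitely many deterministic strategies.

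For each source and reduced scheduler, form the vector of success probabilities of these strategies at accuracy $7/48$. No prior is $t$-hard, so every convex combination of these vectors has a coordinate above $3/4$. Separate their convex hull from the open set where all coordinates are below $3/4$. The normal vector is nonnegative. After normalization, it is a randomized strategy that succeeds with probability at least $3/4$ against every source and reduced scheduler.

Apply this strategy to $\varrho(z)$ for an arbitrary $R$-source. The rounding is performed by the encoder in a digital model and by the server in a timing model. The error is at most $7/48+1/48=1/6$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:upper}. For (ii), split the $d$ coordinates into at most $4k$ blocks of size $d_0$, padding the last with zeros. Apply Lemma~\ref{lem:mean} to each block of an $R$-source, with $\beta=1/(12\sqrt k)$, $\delta=1/(12k)$, and $J=O(\log k)$. The total error is at most $1/6$ with probability at least $2/3$. By Lemma~\ref{lem:minimax},
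\[
M_d(R)\leq Ck\log^2k\;M_{d_0}(12\sqrt kR)\leq Ck^2\,\Mlow_{d_0}(36\sqrt kR).
\]
For $1\leq R\leq\sigma/(Ck\epsilon)$, Theorem~\ref{thm:lower} applies with $36\sqrt kR$ in place of $R$. A successful method therefore has
\[
T\geq\frac c{k^2}\left(1+\frac{\Delta_f}{36k\epsilon^2}\min\left\{L,\frac{\bar L}R\right\}\right)M_d(R).
\]
Taking the supremum over $R$ gives $T\geq ck^{-2}\Phi(Ck\epsilon)$.
\end{proof}

\section{Finite-Sum Optimization}
\label{sec:finite}

Now let $f=n^{-1}\sum_{i=1}^nf_i$, and impose Assumption~\ref{ass:oracle} for a uniform index. Each task names its index, so the server may revisit a component or reissue a lost task. In the estimation problem, a source is a table of $n$ vectors, a task names a row, and moments are taken over a uniform row. This defines $M_{n,d}$ and $\Mlow_{n,d}$. Let $\Phi_n$ be \eqref{eq:Phi} with $M_{n,d}$ in place of $M_d$.

\begin{theorem}
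\label{thm:finite}
Theorem~\ref{thm:upper} holds for finite sums with $\Phi_n$ in place of $\Phi$. In a regular model, let $n\geq k$, $d\geq2k^2$, and $\epsilon\leq c\min\{\sigma/k^2,\sqrt{L\Delta_f}\}$. Then every $T$-round method satisfying \eqref{eq:target} has
\[
T\geq\frac{c\,\Phi_n(Ck^2\epsilon)}{k^2\log^2(\sigma/\epsilon)}.
\]
\end{theorem}

\begin{proof}
The proofs of Lemmas~\ref{lem:mean}, \ref{lem:product}, and~\ref{lem:minimax}, and of Theorem~\ref{thm:upper}, apply with the index included in the task.

Put $n_0=\lfloor n/k\rfloor$, so that $n\leq2kn_0$. In the proof of Theorem~\ref{thm:lower}, copy $(j,i)$ is now a table $Z_{j,i}$ with $n_0$ rows. Label $kn_0$ of the components by pairs $(i,l)$. For component $(i,l)$, let $z_j$ equal $\frac n{kn_0}\sqrt k\,Z_{j,i}(l)$ in block $i$ and zero elsewhere. For the remaining components, let $z_j=0$. The mean of $z_j$ is again $\mu_j$, and $\norm{z_j-\mu_j}_q\leq5\sqrt kR$. The use of \eqref{eq:noise} required no independence among the $z_j$, so the scaling changes only by constants.

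In window $j$, a task with index $(i,l)$ is sent to row $l$ of copy $(j,i)$. For the remaining indices, the scheduler uses an independent $\omega$ and a fixed $\zeta$, and the simulator generates the response itself. The rest of the proof is unchanged. It gives \eqref{eq:lower} with $\Mlow_{n_0,d_0}(R)$.

To compare the two table sizes, split an $R$-source into at most $2k$ groups of $n_0$ rows and at most $4k$ blocks of $d_0$ columns. Pad with zeros, which can be queried through constant affine maps. Each subtable has $L^q$ norm at most $4kR$. Estimate its mean by Lemma~\ref{lem:mean} with $\beta=1/(24\sqrt k)$, $\delta=1/(24k^2)$, and $J=O(\log(kR))$. The full mean is a nonnegative combination of the group means with total weight at most $2$. Its error is therefore at most $1/6$ with probability at least $2/3$. With Lemma~\ref{lem:minimax},
\[
M_{n,d}(R)\leq Ck^2\log^2(kR)\,\Mlow_{n_0,d_0}(576k^{3/2}R).
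\]
Apply \eqref{eq:lower} and take the supremum over $1\leq R\leq\sigma/(Ck^2\epsilon)$.
\end{proof}

\section{The Effect of Delay and Privacy}
\label{sec:examples}

We return to fresh samples and evaluate the formula in two models, in which any number of tasks can run concurrently. Fix a delay distribution on $\{0,1,\ldots,\infty\}$, and let
\[
Q(\rho)=\min\{s:\Prob(\text{delay}>s)\leq\rho\}.
\]
The response to a task from round $t$ arrives at the end of round $t+Q(\omega)$. In the \emph{plain model}, the released value is $U$. In the \emph{private model}, it is $\mathcal R_a(U,\psi)$, where each mode is an $\alpha$-locally private randomizer and $0<\alpha\leq1$. That is, the output laws for any two messages are within a factor $e^\alpha$ of each other. We assume that the one-bit randomizers in the proof are available. Let $q'=q/(q-1)$, with $q'=1$ when $q=\infty$.

\begin{corollary}
\label{cor:examples}
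Both parts of Theorem~\ref{thm:main} hold in these models, with constants depending on $q$, when $M_d(R)$ in \eqref{eq:Phi} is replaced by
\[
m_d(R)=\begin{cases}
R^2+Q(R^{-q'})&\text{in the plain model with }q\geq2,\\[2pt]
dR^{2q'}/\alpha^2+Q(\alpha R^{-q'})&\text{in the private model}.
\end{cases}
\]
\end{corollary}

The private estimator below adapts the mechanism of \citet{duchi2018}. The bound on its sample size uses the interactive form of Assouad's method, as in \citet{acharya2023}.

\begin{proof}
We have $m_d\leq4k\,m_{d_0}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to prove $M_d(R)\leq Cm_d(CR)$ and $m_d(R)\leq C\Mlow_d(2R)$ for $R\geq1$.

\emph{Estimators.} Issue $n$ tasks, wait $Q(\rho)$ further rounds, and replace every response with delay above $Q(\rho)$ by zero. Given the past and the task, this replacement has probability at most $\rho$. Note that $\norm z_q\leq2R$.

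In the plain model, average the responses. By H\"older's inequality, each conditional bias is at most $2R\rho^{1/q'}$. The martingale part has second moment at most $4R^2/n$. With $n=\lceil CR^2\rceil$ and $\rho=cR^{-q'}$, the expected error is at most $1/18$, and Markov's inequality applies.

In the private model, let $\bar z=z\ind_{\{\norm z\leq b\}}$ with $b=CR^{q'}$, so that $\norm{\E\bar z-\mu}\leq1/54$. The server includes a fresh standard Gaussian vector $g$ in each task. The worker releases $Y\in\{\pm1\}$ with
\[
\E[Y\mid z,g]=\frac{\alpha\norm{\bar z}}{3b}\operatorname{sign}\inner g{\bar z}.
\]
This is $\alpha$-locally private. Rotation invariance gives $\E[KYg]=\E\bar z$ for $K=3b/(\alpha\E|g_1|)$. Average the vectors $KYg$. The replacement probability is at most $\rho$ conditionally on $g$, so the added bias along any unit vector $e$ is at most $K\rho\,\E|\inner eg|\leq K\rho$. The martingale part has second moment at most $K^2d/n$. Taking $n=\lceil CK^2d\rceil$ and $\rho=c/K$ makes the expected error at most $1/18$.

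\emph{The delay term.} Put $\vartheta=R^{-q'}$ and $\rho=\alpha\vartheta$, where $\alpha=1$ in the plain model. Fix a unit vector $e$ and take two equally likely $2R$-sources. The first is $z=0$. The second equals $e/\vartheta$ with probability $\vartheta$ and is zero otherwise. Their means are $0$ and $e$.

For a given task, let $\mathsf P_0$ be the law of the released value when $z=0$. Under either source, the law of the released value dominates $(1-\rho)\mathsf P_0$. In the private model, this uses $1-\vartheta+\vartheta e^{-\alpha}\geq1-\rho$. Write the law as $(1-\rho)\mathsf P_0+\rho\mathsf P_1$. The scheduler draws the mixture label given the released value. It takes $\omega$ uniform on $[0,\rho]$ for label $1$, and uniform on $(\rho,1]$ otherwise. No response with label $1$ arrives in the first $Q(\rho)$ rounds. The observations in these rounds have the same law under both sources, so $\Mlow_d(2R)\geq Q(\rho)$.

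\emph{The sampling term.} Let $\omega$ be independent of the sample. We may then reveal all released values immediately. In the plain model, take $z\in\{\pm Re\}$ with mean $\pm e/2$. The relative entropy per sample is $O(R^{-2})$, so this prior is $t$-hard for $t\leq cR^2$.

In the private model, draw $v$ uniformly from $\{\pm1\}^d$. With probability $\vartheta$, let $z=X/(\vartheta\sqrt d)$, where the signs $X_i$ are independent with mean $v_i/2$. Otherwise let $z=0$. This is a $2R$-source with mean $v/(2\sqrt d)$. Let $v^i$ be $v$ with coordinate $i$ flipped.

Fix a task. Let $p(o\mid X)\in[e^{-\alpha},e^\alpha]$ be the density of the released value relative to $\mathsf P_0$ when $z=X/(\vartheta\sqrt d)$. Let $p_v$ be its unconditional density, and let $\mathcal L_i(X)$ be the likelihood ratio of $X$ under $v^i$ and $v$. Then
\[
p_{v^i}(o)-p_v(o)=\vartheta\,\E_v\bigl[(p(o\mid X)-1)(\mathcal L_i(X)-1)\bigr].
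\]
The functions $\mathcal L_i-1$ are orthogonal under $v$ and have second moment $4/3$. Bessel's inequality and $p_{v^i}\geq e^{-\alpha}$ give
\[
\sum_i\KL(p_v\|p_{v^i})\leq e^\alpha\int\sum_i(p_{v^i}-p_v)^2\,d\mathsf P_0\leq C\alpha^2\vartheta^2.
\]
By the chain rule, the corresponding sum for $t$ adaptive tasks is at most $Ct\alpha^2\vartheta^2$. For $t\leq cd/(\alpha\vartheta)^2$, Pinsker's inequality bounds the average total variation between neighboring hypotheses by $1/4$. Every estimator then gets an expected fraction at least $3/8$ of the signs of $v$ wrong. An error of at most $1/8$ forces this fraction to be at most $1/16$. The success probability is therefore at most $2/3$, and the prior is $t$-hard.
\end{proof}

Without delays, the private model has the following complexities, up to logarithmic factors.
\begin{center}
\begin{tabular}{lcc}
\toprule
&$\bar L=L$&$\bar L=\infty$\\
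\midrule
Bounded variance ($q=2$)&$\dfrac d{\alpha^2}\left(\dfrac{\sigma^4}{\epsilon^4}+\dfrac{L\Delta_f\sigma^3}{\epsilon^5}\right)$&$\dfrac{dL\Delta_f\sigma^4}{\alpha^2\epsilon^6}$\\[12pt]
Bounded noise ($q=\infty$)&$\dfrac d{\alpha^2}\left(\dfrac{\sigma^2}{\epsilon^2}+\dfrac{L\Delta_f\sigma}{\epsilon^3}\right)$&$\dfrac{dL\Delta_f\sigma^2}{\alpha^2\epsilon^4}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Rare long delays.}
Take $q=2$ and $\bar L=L$. Suppose that the delay is $\tau$ with probability $\rho$ and zero otherwise. Its contribution to the formula vanishes for $\rho\leq\alpha\epsilon^2/\sigma^2$. Above this threshold, it is
\[
\tau\left(1+\frac{L\Delta_f}{\epsilon^2}\min\left\{1,\sqrt{\rho/\alpha}\right\}\right).
\]
In the plain model, where $\alpha=1$, three quantities from the upper bounds of \citet{jiang2026} reappear. The choice $\rho=1$ gives the additive term $\tau$. The choice $\rho=p/\tau$, with $p$ responses outstanding on average, gives $\sqrt{p\tau}$. The choice $\tau=\infty$ gives the loss frequency $\epsilon^2/\sigma^2$.

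Privacy increases the effective frequency of late responses by the factor $1/\alpha$. The estimation scheduler responsible for this inspects only the released value. A scheduler that inspects the sample could leak it through timing, although the convergence guarantee still holds.

\paragraph{Interpretation.}
A stage with noise ratio $R$ takes time $M(R)$, and average smoothness leaves room for about $L\Delta_f/(R\epsilon^2)$ such stages. The hardest instance chooses the most expensive ratio, while Algorithm~\ref{alg:main} pays for each dyadic ratio once. The results do not determine the logarithmic factors or cover the low-noise range $\sigma\lesssim\epsilon\log T$. Apart from Remark~\ref{rem:outstanding}, they also leave open mechanisms that couple different tasks, such as shared queues.

\begingroup
\footnotesize
\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2021)]{acharya2021}
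J.~Acharya, C.~L. Canonne, P.~Mayekar, and H.~Tyagi. Information-constrained optimization: can adaptive processing of gradients help? In \emph{NeurIPS}, 2021.

\bibitem[Acharya et~al.(2023)]{acharya2023}
J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. In \emph{NeurIPS}, 2023.

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Arora et~al.(2023)]{arora2023}
R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.

\bibitem[arXiv:2612.42959(2026)]{fixeddim2026}
Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

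\bibitem[Begunov and Tyurin(2026)]{begunov2026}
G.~Begunov and A.~Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.

\bibitem[Bubeck and Mikulincer(2020)]{bubeck2020}
S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In \emph{COLT}, 2020.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Chung and Pass(2015)]{chung2015}
K.-M. Chung and R.~Pass. Tight parallel repetition theorems for public-coin arguments using KL-divergence. In \emph{TCC}, 2015.

\bibitem[Dahan et~al.(2026)]{dahan2026}
T.~Dahan, R.~Reshef, S.~Goldstein, and K.~Y. Levy. Bringing order to asynchronous SGD: towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.

\bibitem[Duchi et~al.(2018)]{duchi2018}
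J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association}, 113:182--201, 2018.

\bibitem[Fang et~al.(2018)]{fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem[Feldman et~al.(2017)]{feldman2017}
V.~Feldman, C.~Guzm\'an, and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.

\bibitem[Jiang et~al.(2026)]{jiang2026}
W.~Jiang, D.~Yu, and Z.~Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.

\bibitem[Kim(2026)]{kim2026}
M.~Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

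\bibitem[Menart and Nikolov(2025)]{menart2025}
M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Peng et~al.(2026)]{peng2026}
Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem[Tovmasyan et~al.(2026)]{tovmasyan2026}
Z.~Tovmasyan, A.~Maranjyan, and P.~Richt\'arik. Rennala MVR: improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.

\bibitem[Tyurin and Richt\'arik(2023)]{tyurin2023}
A.~Tyurin and P.~Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In \emph{NeurIPS}, 2023.

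\bibitem[Tyurin et~al.(2024)]{tyurin2024}
A.~Tyurin, K.~Gruntkowska, and P.~Richt\'arik. Freya PAGE: first optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. arXiv:2405.15545, 2024.

\bibitem[Zhou et~al.(2018)]{zhou2018}
D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.

\end{thebibliography}
\endgroup
\end{document}
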